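\documentclass[9pt,technote]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate,1]{label=\textit{\alph*)}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathrm{D}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\rst}{\overline{R}}
\newcommand{\avf}{\overline{f}}
\newcommand{\smm}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of a Corrected Hybrid Averaging Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
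\maketitle

\begin{abstract}
We give a short proof of a corrected form of the averaging theorem of De, Burden and Koditschek for single-mode hybrid systems. Under their hypotheses, one integral identity and the chain rule show that, within $O(\eps)$ of the averaged equilibrium, the Jacobian of the return map is $O(\eps^2)$-close to its averaged counterpart. Their further conclusions, a nearby periodic orbit and $O(\eps^2)$-close eigenvalues, are false in general. We prove each under an additional condition on two matrices, and show that no weaker condition on those matrices suffices. Both conditions are automatic when there is one slow coordinate.
\end{abstract}

\section{Introduction}

Models of legged locomotion alternate between smooth motion and abrupt resets. When the smooth motion has one fast phase and $n$ slow coordinates, it is natural to study a gait by averaging over the phase. De, Burden and Koditschek \cite{dbk} introduced a class of \emph{averageable} hybrid systems for this purpose, and their method remains in use for hopping robots \cite{dbkj,rmk}. Their main result \cite[Thm.~1]{dbk} asserts that the eigenvalues of the linearized return map, at a fixed point near the averaged equilibrium, are within $O(\eps^2)$ of those of an explicit matrix $M$ built from the reset and the averaged vector field. They conclude that the original and averaged systems have the same stability type.\footnote{All our comparisons concern the arXiv text \cite{dbk}. We make no claim about the formulation in the longer journal article \cite{dbkj}.}

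That statement cannot be proved as printed. Already for $n=2$ the fixed point may not exist, the eigenvalues may differ by order $\eps^{3/2}$, and the stability types may be opposite (Sec.~\ref{sec:conclusion}). The underlying estimate, that the Jacobian itself is $M+O(\eps^2)$, is correct. We prove it for every averageable system. We then prove the fixed point and eigenvalue assertions under the weakest conditions on the first two Taylor coefficients of $M$ that guarantee them.

\subsection{Relation to Classical Averaging}

The argument of \cite{dbk} follows \cite[Sec.~4.1]{gh}. It makes a near-identity change of coordinates, applies a continuation lemma based on the Jordan form to the averaged and then to the original return map, and compares variational equations by the Peano--Baker series.

We take the other classical route, which expands the map over one period directly \cite{svm,cn}. It has been used for nearly impacting oscillators in \cite{mv}, and with a contraction argument for nonsmooth equations in \cite{blm}. Dividing the degenerate part of a fixed point equation by $\eps$ is standard in Lyapunov--Schmidt reduction \cite{cln}, and is also the idea of \cite[Lemma~2]{dbk}. Our treatment of eigenvalues and hyperbolicity follows Murdock and Robinson's study of truncated matrix expansions \cite{mr1,mr2}. That Jordan blocks produce fractional powers of $\eps$ is well known \cite{mbo}. A different hybrid averaging theory, concerned with closeness of solutions and practical stability, is due to Teel and Ne\v{s}i\'c \cite{tn}.

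\subsection{Contributions and Organization}

Our contributions are the reduction of the hybrid theorem to one elementary estimate (Lemma~\ref{lem:est}) and the identification of its missing hypotheses. The proof uses no averaging transformation, averaged flow, variational equation or Jordan form, and it assumes no result of \cite{dbk}.

Sec.~\ref{sec:avg} proves the estimate, the averaging theorem (Thm.~\ref{thm:avg}), and the stability test for orthogonal resets (Cor.~\ref{cor:orth}). Sec.~\ref{sec:hopper} applies them to the vertical hopper. Sec.~\ref{sec:conclusion} gives the counterexamples and a sharpness result (Prop.~\ref{prop:sharp}), which is proved in the Appendix. The proof of the theorem is entirely contained in Sec.~\ref{sec:avg}.

\section{Averaging in Single-Mode Hybrid Systems}
\label{sec:avg}

We first write the return map as a flow followed by a reset, and then estimate the two factors. Norms are Euclidean, $\D$ is the derivative in the state, and dependence on $\eps$ is usually suppressed. All $O(\cdot)$ bounds are uniform for small $\eps>0$ and for states in a fixed small ball.

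\subsection{Factoring the Return Map}
\label{sec:setup}

Let $\sX=\sX_1\times\sX_2\subset\bbR\times\bbR^n$ be open, with coordinate projections $\pi_1,\pi_2$. Fix a point $x^*=(T,x_2^*)\in\sX$, independent of $\eps$, with $T>0$ and $[0,T]\subset\sX_1$. \emph{We translate the slow coordinates so that $x_2^*=0$.} A single-mode hybrid system consists of:
\begin{enumerate}[label=(\roman*)]
\item a vector field, with flow $\Phi$, of the form
\begin{equation}
\dot x_1=1+\eps F_1(x,\eps),\qquad \dot x_2=\eps F_2(x,\eps),
\end{equation}
where $F_1,F_2$ are $C^2$;
\item a guard $\sG=\{x:\gamma(x,\eps)=0\}$ containing $x^*$, where $\gamma$ is $C^1$ and $\partial\gamma/\partial x_1\ne0$ on $\sG$;
\item an $\eps$-dependent $C^2$ reset $R:\sG\to\sX$ with $\pi_1R\equiv0$ and $\pi_2R(x^*)=0$.
\end{enumerate}
The return map $P$ starts from $(0,y)$, flows to the guard crossing near $x^*$, and applies $\pi_2R$. Its fixed points give periodic orbits.

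With the phase $\sigma=x_1$ as independent variable, the slow coordinates satisfy
\begin{equation}
\frac{d\phi}{d\sigma}=\eps f(\sigma,\phi,\eps),\qquad f:=\frac{F_2}{1+\eps F_1}.
\label{eq:phase}
\end{equation}
Let $\phi(\sigma,y,\eps)$ be the solution equal to $y$ at $\sigma=0$. For $\eps=0$ it is constant. By smooth dependence on initial conditions and parameters, it therefore exists on $[0,T]$ and is $C^2$ for $(y,\eps)$ near $(0,0)$. Put $Q(y):=\phi(T,y,\eps)$.

As in \cite{dbk}, we absorb the motion between phase $T$ and the guard into the reset. The function $\gamma(\Phi(t,(T,z)),\eps)$ vanishes at $(t,z,\eps)=(0,0,0)$, and its $t$-derivative there is $\partial\gamma/\partial x_1\neq0$. The implicit function theorem gives a $C^1$ signed crossing time $t=\tau(z)$ for $(z,\eps)$ near $(0,0)$, and $\tau(0)=0$ because $x^*\in\sG$. Set
\[
\rst(z):=\pi_2R\big(\Phi(\tau(z),(T,z))\big).
\]
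Since $(0,y)$ and $(T,Q(y))$ lie on one trajectory of $\Phi$,
\begin{equation}
P=\rst\circ Q,\qquad \rst(0)=0.
\label{eq:factor}
\end{equation}

\subsection{The Averaging Theorem}

\begin{definition}[averageable system {\cite[Def.~1]{dbk}}]
\label{def:avg}
A system as in Sec.~\ref{sec:setup} is \emph{averageable} if:
\begin{enumerate}[label=(\roman*),start=4]
\item the averaged vector field
$\avf(y):=\frac1T\int_0^TF_2(\sigma,y,0)\,d\sigma$
vanishes at $y=0$;
\item for a constant matrix $S_0$ and a Lipschitz function $S_1$,\footnote{The Lipschitz property and the uniformity of the remainder are implicit in the definition in \cite{dbk}. Both are used in its Appendix~2.}
\begin{equation}
\D\rst(z)=S_0+\eps S_1(z)+O(\eps^2);
\label{eq:DR}
\end{equation}
\item the matrices $S_0$ and $A:=S_1(0)+TS_0\D\avf(0)$ are invertible, and $S_0$ has no nontrivial Jordan block with eigenvalue $1$.
\end{enumerate}
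\end{definition}

The \emph{averaged Jacobian}, denoted $\D\overline P(x_2^*)$ in \cite[Thm.~1]{dbk}, is
\begin{equation}
M:=\D\rst(0)\big(I+\eps T\D\avf(0)\big)=S_0+\eps A+O(\eps^2).
\label{eq:M}
\end{equation}

\begin{lemma}[Return map estimate]
\label{lem:est}
Every averageable system satisfies
\begin{equation}
P(0)=O(\eps^2),\qquad \D P(y)=M+O(\eps^2+\eps|y|).
\label{eq:est}
\end{equation}
\end{lemma}

\begin{proof}
Integrating \eqref{eq:phase} gives\footnote{Equation (10) of \cite{dbk} writes $\pi_2\Phi(T,(0,y))$ in place of $Q(y)$. This can differ from $Q$ when $F_1\neq0$. It too has the form $y+\eps q$ with $q\in C^2$ and $q(y,0)=T\avf(y)$, so our proofs cover that reading as well.}
\[
Q(y)=y+\eps q(y,\eps),\quad
q(y,\eps):=\int_0^T\! f\big(\sigma,\phi(\sigma,y,\eps),\eps\big)\,d\sigma .
\]
The function $q$ is $C^2$, and $q(y,0)=T\avf(y)$ because $\phi(\sigma,y,0)=y$. Write $\eta:=\eps^2+\eps|y|$. Comparing $q$ and $\D q$ with their values at $(0,0)$ yields
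\[
Q(y)=y+O(\eta),\qquad \D Q(y)=I+\eps T\D\avf(0)+O(\eta).
\]
By \eqref{eq:DR}, $\D\rst$ is bounded and $\D\rst(Q(y))=\D\rst(0)+O(\eta)$. The chain rule in \eqref{eq:factor} now gives $\D P(y)=M+O(\eta)$, and the mean value inequality gives $P(0)=\rst(Q(0))-\rst(0)=O(\eps^2)$.
\end{proof}

The consequences of \eqref{eq:est} depend on the pair $(S_0,A)$. Let $\Pi$ be the orthogonal projection onto $\ker(S_0-I)^\top$, so that $\Pi(S_0-I)=0$.

\begin{definition}[first-order conditions]
We consider three conditions on $(S_0,A)$.
\begin{itemize}[leftmargin=2.2em]
\item[(N)] Nondegeneracy: $J:=S_0-I+\Pi A$ is invertible.
\item[(D)] Diagonalizability: in some basis of $\bbC^n$ we have $S_0=\diag(\lambda_1,\dots,\lambda_n)$, and $A_{ij}=0$ whenever $i\ne j$ and $\lambda_i=\lambda_j$.
\item[(H)] Hyperbolicity (cf.\ \cite{mr2}): for each $C>0$ and all sufficiently small $\eps>0$, no real matrix within $C\eps^2$ of $S_0+\eps A$ has an eigenvalue of modulus $1$.
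\end{itemize}
\end{definition}

\begin{thm}[Hybrid averaging]
\label{thm:avg}
Consider an averageable system, with constant or variable flow time. The following hold for all sufficiently small $\eps>0$.
\begin{enumerate}
\item For any family of points $p=O(\eps)$, we have $\D P(p)=M+O(\eps^2)$.
\item Under (N), $P$ has exactly one fixed point $p$ in a ball about $0$ whose radius is independent of $\eps$, and $p=O(\eps)$.
\item Under (D), for any $p=O(\eps)$, the eigenvalues of $\D P(p)$ and of $M$ can be paired, with multiplicity, at distance $O(\eps^2)$.
\item Under (H), for any $p=O(\eps)$, the matrices $\D P(p)$ and $M$ are hyperbolic and have equally many eigenvalues inside the unit circle.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{a)} Put $y=p$ in \eqref{eq:est}.

\emph{b)} The matrix $I+\Pi/\eps$ is invertible, so $P$ has the same fixed points as
\[
N(y):=y-J^{-1}(I+\Pi/\eps)\big(P(y)-y\big).
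\]
Since $(I+\Pi/\eps)(S_0-I+\eps A)=J+\eps A$, equations \eqref{eq:M} and \eqref{eq:est} give
\[
N(0)=O(\eps),\qquad \D N(y)=O(\eps+|y|).
\]
Choose $r>0$ so that $\|\D N\|\le\frac12$ on $|y|\le r$ for all small $\eps$. Once $|N(0)|\le r/2$, the map $N$ is a contraction of this ball into itself. Its unique fixed point satisfies $|p|\le2|N(0)|=O(\eps)$.

\emph{c)} By \emph{a)} and \eqref{eq:M}, both matrices have the form $Y=S_0+\eps A+O(\eps^2)$. In the basis of (D), put $K_{ij}:=A_{ij}/(\lambda_j-\lambda_i)$ if $\lambda_i\ne\lambda_j$, and $K_{ij}:=0$ otherwise. Then
\begin{align*}
&(I+\eps K)^{-1}Y(I+\eps K)\\
&\qquad=S_0+\eps(A+S_0K-KS_0)+O(\eps^2)\\
&\qquad=\diag(\lambda_i+\eps A_{ii})+O(\eps^2).
\end{align*}
Gershgorin's theorem \cite[Thm.~6.1.1]{hj} states that, for any matrix $Z$, each component of the union of the discs $|\mu-Z_{ii}|\le\sum_{j\ne i}|Z_{ij}|$ contains as many eigenvalues as discs. Here every component has diameter $O(\eps^2)$. So the eigenvalues of either matrix can be numbered as
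\begin{equation}
\mu_i=\lambda_i+\eps A_{ii}+O(\eps^2),\qquad i=1,\dots,n.
\label{eq:eigs}
\end{equation}

\emph{d)} The segment from $\D P(p)$ to $M$ lies within $O(\eps^2)$ of $S_0+\eps A$. The eigenvalues vary continuously along it, and by (H) none meets the unit circle.
\end{proof}

\begin{remark}[Checking the conditions]
\label{rmk:check}
For an averageable system, (N) holds if $1$ is not an eigenvalue of $S_0$ (then $J=S_0-I$) or if $S_0=I$ (then $J=A$). Condition (D) holds if $S_0$ has distinct eigenvalues, or if $S_0=I$ and $A$ is diagonalizable. By \eqref{eq:eigs}, (H) holds under (D) if $\operatorname{Re}(\overline{\lambda_i}A_{ii})\ne0$ whenever $|\lambda_i|=1$. In particular, all three conditions are automatic for $n=1$.
\end{remark}

\begin{remark}[The classical case]
Suppose $\rst=\mathrm{id}$ and $\D\avf(0)$ has no eigenvalue on the imaginary axis. Then $S_0=I$ and $A=T\D\avf(0)$. A matrix $I+\eps A+O(\eps^2)$ has eigenvalues $1+\eps\alpha+o(\eps)$, where $\alpha$ runs over those of $A$. Thus (N) and (H) hold even if $A$ has Jordan blocks, and parts \emph{b)} and \emph{d)} give the hyperbolic periodic orbit of \cite[Thm.~4.1.1(ii)]{gh}.
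\end{remark}

\subsection{Stability under Orthogonal Resets}

The stability test \cite[Cor.~1]{dbk} follows directly from Lemma~\ref{lem:est}, without checking (N), (D) or (H).\footnote{The definition of $W$ in \cite{dbk} has $S_0S_1$ in place of $S_0^\top S_1$. The identity $A=S_0W$ used in the proof there requires the transpose. The two agree for symmetric $S_0$.}

\begin{corollary}[Orthogonal reset]
\label{cor:orth}
Suppose that an averageable system has orthogonal $S_0$, and that $W+W^\top$ is negative definite, where $W:=S_0^\top S_1(0)+T\D\avf(0)$. Then for small $\eps>0$, $P$ has an exponentially stable fixed point $p=O(\eps)$. It attracts a ball about $0$ whose radius is independent of $\eps$.
\end{corollary}

\begin{proof}
Choose $c>0$ with $W+W^\top\preceq-4cI$. Then $\|I+\eps W\|^2\le1-4c\eps+O(\eps^2)$. Since $M=S_0(I+\eps W)+O(\eps^2)$, \eqref{eq:est} gives
\[
\|\D P(y)\|\le1-2c\eps+O(\eps^2+\eps|y|)\le1-c\eps
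\]
on a fixed small ball $|y|\le r$. For small $\eps$ we also have $|P(0)|\le c\eps r$. So $P$ is a contraction of this ball into itself, and $|p|\le|P(0)|/(c\eps)=O(\eps)$.
\end{proof}

\section{Application: The Vertical Hopper}
\label{sec:hopper}

The hopper of \cite[Sec.~III]{dbk} has phase $\psi$, amplitude $a>0$, and positive parameters $\omega$ (spring frequency), $k$ (forcing), $\beta$ (damping) and $g$ (gravity). With time measured in units of $1/\omega$, its equations of motion give
\[
F_1=-\frac{k-a\beta}{\omega a}\sin\psi\cos\psi,\qquad
F_2=\frac{k-a\beta}{\omega}\cos^2\psi .
\]
Liftoff occurs near $\psi=\pi$, when $\omega\tan\psi=\eps(k/a-\beta)$, and flight resets the amplitude to $(a^2\cos^2\psi-2ga\sin\psi/\omega^2)^{1/2}$. In these untranslated coordinates, $x^*=(\pi,k/\beta)$ and $\avf(a)=(k-a\beta)/(2\omega)$.

The trajectory through $(\pi,a)$ meets the guard at phase $\pi+\eps(k/a-\beta)/\omega+O(\eps^2)$, with amplitude $a+O(\eps^2)$. Hence
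\[
\rst(a)=a+\frac{\eps g}{\omega^3}\Big(\frac ka-\beta\Big)+O(\eps^2).
\]
All the maps are smooth in $(a,\eps)$, so we may differentiate this expansion to obtain
\[
S_0=1,\qquad A=W=-\frac{g\beta^2}{k\omega^3}-\frac{\pi\beta}{2\omega}<0 .
\]
By Cor.~\ref{cor:orth} and \eqref{eq:eigs}, for small $\eps>0$ there is a stable gait with amplitude $k/\beta+O(\eps)$ and multiplier $1+\eps A+O(\eps^2)$. This agrees with \cite{dbk}.

\section{Conclusions and Limitations}
\label{sec:conclusion}

All our results come from the estimate \eqref{eq:est}. We close by showing that the conditions in Thm.~\ref{thm:avg} cannot be omitted.

Take real matrices $S_0,A$ as in Def.~\ref{def:avg}(vi), a vector $w$, and an affine map $b:\bbR^n\to\bbR^n$. On $\bbR\times\bbR^n$, with guard $x_1=1$ and $x^*=(1,0)$, consider
\begin{equation}
\begin{gathered}
\dot x_1=1,\qquad \dot x_2=\eps^2b(x_2),\\
R(1,z)=\big(0,\ (S_0+\eps A)z+\eps|z|^2w\big).
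\end{gathered}
\label{eq:family}
\end{equation}
Here $F_2=\eps b$, so $\avf=0$, and $S_1(z)=A+2wz^\top$. This system is therefore averageable, with the prescribed $S_0,A$ and with $M=S_0+\eps A$.

\subsubsection{The fixed point may not exist}
Let $S_0=\smm{1&0\\0&-1}$, $A=\smm{0&1\\1&0}$ and $b\equiv w=(1,0)$. If $P(y)=y$, then $z=Q(y)=y+\eps^2w$ satisfies
\[
z_2+|z|^2+\eps=0,\qquad z_2=\eps z_1/2 .
\]
This forces $z_1^2+\eps z_1/2+\eps\le0$, which is impossible for $0<\eps<16$. The corresponding gap in \cite{dbk} is in its Appendix~1, which infers that a matrix is invertible from the full rank of two separate groups of its rows.

\subsubsection{The eigenvalues may not be $O(\eps^2)$-close}
Let $S_0=I$, $A=\smm{-1&1\\0&-1}$, $w=0$ and $b(y)=(0,y_1)$. Then $M$ has the double eigenvalue $1-\eps$. The return map is linear, $P=M\smm{1&0\\\eps^2&1}$, with characteristic equation
\[
(\mu-1+\eps)^2=\eps^3\mu .
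\]
Its eigenvalues are $1-\eps\pm\eps^{3/2}(1+o(1))$. This contradicts \cite[Thm.~1]{dbk} wherever the linearization is taken.

\subsubsection{The stability types may differ}
Let $S_0=I$, $A=\smm{0&-1\\1&0}$, $w=0$ and $b(y)=-y$. Both (N) and (D) hold. The eigenvalues of $M$ have modulus $\sqrt{1+\eps^2}>1$, while those of $P=e^{-\eps^2}M$ have modulus less than $1$.

\subsubsection{Conditions (N) and (D) are exact}
The first two failures occur for every pair that violates the relevant condition.

\begin{proposition}[Sharpness]
\label{prop:sharp}
Fix real matrices $S_0,A$ as in Def.~\ref{def:avg}(vi). The conclusion of Thm.~\ref{thm:avg}b) holds for every averageable system with these matrices if and only if (N) holds. The conclusion of Thm.~\ref{thm:avg}c) holds for every such system if and only if (D) holds.
\end{proposition}

An individual system that violates (N) or (D) may still satisfy the corresponding conclusion, but $S_0$ and $A$ alone cannot guarantee it.

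\appendix
\setcounter{subsubsection}{0}

Sufficiency in Prop.~\ref{prop:sharp} is Thm.~\ref{thm:avg}. We prove necessity using the systems \eqref{eq:family}.

\subsubsection{Necessity of (N)}
Suppose $u^\top J=0$ with $u\ne0$. Put $L:=S_0-I$ and $w:=\Pi u$, so that
\[
w^\top L=0,\qquad u^\top L+w^\top A=0 .
\]
If $w=0$, then $u^\top L=0$, whence $u=\Pi u=0$. So $w\neq0$, and we may scale $u$ so that $u^\top w=|w|^2=1$.

Use this $w$ in \eqref{eq:family}, with $b\equiv w$. If $P(y)=y$, then $z=y+\eps^2w$ satisfies
\[
(L+\eps A)z+\eps(|z|^2+\eps)w=0 .
\]
Multiplying on the left by $(w+\eps u)^\top/\eps$ gives
\[
(1+\eps)(|z|^2+\eps)=-\eps u^\top Az\le|z|^2+\tfrac14\eps^2|A^\top u|^2 .
\]
This implies $\eps|A^\top u|^2\ge4$. Hence $P$ has no fixed point for small $\eps>0$.

\subsubsection{Necessity of (D)}
We begin with an observation about traces. Suppose that, as $\eps\to0$, we have $\delta\to0$ and matrices $U,V\to U_0$ with $(V-U)/\delta\to C$. Suppose also that their eigenvalues $\mu_i,\nu_i$ can be paired at distance $O(\delta)$. Let $m$ be the monic polynomial whose zeros are the distinct eigenvalues of $U_0$, each taken once. Then
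\begin{equation}
\tr\big(m(U_0)C\big)=0 .
\label{eq:trace}
\end{equation}
Indeed, let $\tilde m$ be an antiderivative of $m$. Differentiating the trace gives
\[
\tr\tilde m(V)-\tr\tilde m(U)=\delta\tr\big(m(U_0)C\big)+o(\delta).
\]
The left side equals $\sum_i(\tilde m(\nu_i)-\tilde m(\mu_i))$. This is $o(\delta)$, because $\nu_i-\mu_i=O(\delta)$ and the $\mu_i$ approach the zero set of $m$.

Now take $w=0$ and $b(y)=S_0^{-1}By$ in \eqref{eq:family}, where $B$ is any real matrix. The return map is linear:
\[
P=M\exp(\eps^2S_0^{-1}B)=M+\eps^2B+O(\eps^3).
\]
Assume that, for every $B$, its eigenvalues pair with those of $M$ at distance $O(\eps^2)$. Applying \eqref{eq:trace} with $U=M$, $V=P$ and $\delta=\eps^2$ gives $\tr(m(S_0)B)=0$ for all $B$. So $m(S_0)=0$, and $S_0$ is diagonalizable because $m$ has simple zeros.

To reach the next order we use Kato's reduction process \cite[Sec.~II.2.3]{kato}, for which we give the details. Let $E$ be the spectral projection of $S_0$ for an eigenvalue $\lambda$. For $Y$ near $S_0$, define the analytic matrix function
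\[
h(Y):=\frac1{2\pi i}\oint(\zeta-\lambda)(\zeta I-Y)^{-1}d\zeta ,
\]
integrating over a small circle about $\lambda$. Each eigenvalue $\mu$ of $Y$ contributes the eigenvalue $\mu-\lambda$ to $h(Y)$ if it lies inside the circle, and $0$ otherwise. Since $(\zeta I-S_0)^{-1}$ has a simple pole at $\lambda$ with residue $E$, taking residues gives $h(S_0)=0$ and $\D h(S_0)B=EBE$.

Thus $U=h(M)/\eps$ and $V=h(P)/\eps$ satisfy the hypotheses of \eqref{eq:trace} with $\delta=\eps$, $U_0=EAE$ and $C=EBE$. As $B$ is arbitrary, $E\,m(EAE)\,E=0$, where $m$ is now the polynomial attached to $EAE$. Hence $EAE$ is diagonalizable on the range of $E$. Choosing an eigenbasis for it in each eigenspace of $S_0$ gives the basis required by (D).

\end{document}
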